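\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage[margin=25mm]{geometry}
\usepackage[noadjust]{cite}
\usepackage{amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand*{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ND}{\mathcal N}
\newcommand{\real}{\mathbb R}
\newcommand{\dto}{\xrightarrow{d}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\begin{document}

\title[Drift estimators in the tempered fractional Vasicek model]{A short proof of the limit theorem for drift estimators in the tempered fractional Vasicek model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mishura, Ralchenko and Dehtiar found the limit laws of the least-squares drift estimators in the non-ergodic Vasicek model driven by tempered fractional Brownian motion. We give a short, self-contained proof of their theorem, including the joint limit, for all values of the parameters. The observed process is an exponential plus a stationary process. This makes the normal equations asymptotically triangular, and the limiting covariances follow from the orthogonality of a stationary process to its derivative.
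\end{abstract}

\maketitle

\section{Introduction}

The aim of this note is to simplify the proof of the main theorem of Mishura, Ralchenko and Dehtiar \cite{MRD}. That theorem concerns the model
\[
dY_t=(a+bY_t)\,dt+\sigma\,dB_{H,\lambda}(t),\quad t\ge0,\qquad Y_0=y_0,
\]
where $b>0$ and $B_{H,\lambda}$ is the tempered fractional Brownian motion (TFBM) of Meerschaert and Sabzikar \cite{TFBM}. The pair $(a,b)$ is estimated by least squares from a trajectory on $[0,T]$. The error in $a$, multiplied by $T$, has a normal limit. The error in $b$, multiplied by $e^{bT}$, converges in law to a ratio of independent normal variables.

Our proof rests on stationarity. TFBM has the form $X_t-X_0$ with $X$ stationary, and we work with the exponentially weighted averages of $X$ over the future and over the past. Each average satisfies a first-order differential equation, and these equations serve two purposes. First, they give $Y_t=\zeta e^{bt}+S_t$ with $S$ stationary, so that every remainder is controlled by the Cauchy--Schwarz inequality. Second, they show that each average is orthogonal to its deviation from $X$, so that the limiting covariance matrix is diagonal. No growth bound for sample paths and no special function is needed.

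The estimators, and their strong consistency in this model, are due to Mishura and Ralchenko \cite{MR24}. Cauchy-type limits for non-ergodic Ornstein--Uhlenbeck processes were obtained in \cite{BEO} for fractional noise and in \cite{EEO} for more general Gaussian noise. Es-Sebaiy and Es.Sebaiy \cite{ES} treated the Vasicek model under the assumption that the variance of the noise grows like a positive power of time, which excludes TFBM. The proof in \cite{MRD} adapts their method and is, to our knowledge, the only earlier proof of the theorem. In discrete time, the Cauchy limit for explosive autoregressions goes back to White \cite{White} and Anderson \cite{Anderson}; see \cite{WY} for models with an intercept and \cite{Blumensaat} for dependent innovations.

Several of our ingredients are known. The description of TFBM through a stationary process was developed by Lim and Eab \cite{LE}. Splitting an explosive autoregression into an exponential term and a forward-looking solution is a classical device of time series analysis; see \cite[Section~3.1]{BD} and \cite{BFH}. The use of one weighted sum of the noise at each end of the sample goes back to \cite{Anderson}, and the orthogonality of a stationary process to its derivative is a textbook fact. Our contribution is to combine them so that the long expansion and the six covariance computations of \cite{MRD} become unnecessary.

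The note is organized as follows. Section~\ref{sec:main} describes the model and states the theorem. Section~\ref{sec:proofs} contains the proof: the normal equations are treated in Subsection~\ref{ssec:repr}, the Gaussian limit in Subsection~\ref{ssec:gauss}, and the two are combined in Subsection~\ref{ssec:proof}. Appendix~\ref{app} compares the argument with the earlier ones.

\section{Model description and main result}\label{sec:main}

\subsection{Tempered fractional Brownian motion}

Fix $H>0$ and $\lambda>0$, and let $W$ be a two-sided Wiener process. Put $g(x)=x^{H-1/2}e^{-\lambda x}$ for $x>0$ and $g(x)=0$ for $x\le0$. Since $g\in L^2(\real)$, the formula
\[
X_t=\int_\real g(t-x)\,dW_x,\qquad t\in\real,
\]
defines a centered stationary Gaussian process. The definition of TFBM in \cite{TFBM} then reads
\[
B(t)=B_{H,\lambda}(t)=X_t-X_0,\qquad t\ge0.
\]
As usual, we take a continuous version. One exists by Kolmogorov's criterion, because $X$ has spectral density proportional to $(\lambda^2+\omega^2)^{-H-1/2}$, whence $\E(X_t-X_s)^2\le C\abs{t-s}^{H\wedge1}$.

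The covariance function $r(t)=\E X_tX_0=\int_0^\infty g(x)g(x+\abs t)\,dx$ satisfies
\begin{equation}\label{eq:r}
r(0)=\frac{\Gamma(2H)}{(2\lambda)^{2H}},\qquad
\abs{r(t)}\le\biggl(r(0)\int_{\abs t}^\infty g(x)^2\,dx\biggr)^{1/2}\to0
\quad\text{as }\abs t\to\infty.
\end{equation}
In the notation of \cite{TFBM,MRD}, the variance $\E B(t)^2=2(r(0)-r(t))$ is written $C_t^2t^{2H}$. The explicit expression for $C_t$ will not be needed.

\subsection{Parameter estimation in the tempered fractional Vasicek model}

Let $a,y_0\in\real$ and $b,\sigma>0$, and let $Y$ be the continuous solution of
\begin{equation}\label{eq:sde}
Y_t=y_0+\int_0^t(a+bY_s)\,ds+\sigma B(t),\qquad t\ge0.
\end{equation}
With $I_T=\int_0^TY_t\,dt$ and $J_T=\int_0^TY_t^2\,dt$, the estimators studied in \cite{MR24,MRD} are
\begin{equation}\label{eq:est}
\hat a_T=\frac{(Y_T-y_0)\bigl(J_T-\frac12(Y_T+y_0)I_T\bigr)}{TJ_T-I_T^2},
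\qquad
\hat b_T=\frac{(Y_T-y_0)\bigl(\frac12T(Y_T+y_0)-I_T\bigr)}{TJ_T-I_T^2}.
\end{equation}
They may be given any value if the denominator vanishes; the proof shows that the probability of this event tends to zero.

\subsection{Main result}

The limits involve the constants
\begin{equation}\label{eq:const}
\begin{split}
\alpha^2&=\alpha_{H,\lambda}^2=\frac{2\Gamma(2H)}{(2\lambda)^{2H}}=2r(0),\\
\beta^2&=\beta_{H,\lambda,b}^2=\frac b2\int_0^\infty e^{-bu}C_u^2u^{2H}\,du
=\int_0^\infty\bigl(r(0)-r(u)\bigr)\,be^{-bu}\,du.
\end{split}
\end{equation}
Note that $\beta^2>0$ by \eqref{eq:r}.

\begin{theorem}[{\cite[Theorem~2.1 and Remark~2.2]{MRD}}]\label{th:main}
Let $H,\lambda,b,\sigma>0$ and $a,y_0\in\real$. As $T\to\infty$,
\begin{equation}\label{eq:joint}
\Bigl(T(\hat a_T-a),\ e^{bT}(\hat b_T-b)\Bigr)\dto
\biggl(\sigma(N_1-N_2+N_3),\ \frac{2b\sigma N_2}{y_0+\frac ab+\sigma N_1}\biggr),
\end{equation}
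where $N_1,N_2,N_3$ are independent centered normal variables with variances $\beta^2$, $\beta^2$ and $\alpha^2-2\beta^2$. In particular,
\begin{enumerate}[(i)]
\item $T(\hat a_T-a)\dto\ND(0,\sigma^2\alpha^2)$;
\item $e^{bT}(\hat b_T-b)\dto\eta_1/\eta_2$, where $\eta_1\sim\ND(0,4b^2\sigma^2\beta^2)$ and $\eta_2\sim\ND(y_0+\frac ab,\sigma^2\beta^2)$ are independent.
\end{enumerate}
\end{theorem}

\begin{remark}[Dependence of the limits]
As noted in \cite{MRD}, the two components of the limit are dependent. To verify this, put $\eta_2=y_0+\frac ab+\sigma N_1$ and let $\varepsilon=\sgn N_2\sgn\eta_2$ be the sign of the second component. By the symmetry of $N_2$ we have $\E\varepsilon=0$, whereas
\[
\E\bigl[(N_1-N_2+N_3)^2\varepsilon\bigr]=-2\,\E\abs{N_2}\;\E[N_1\sgn\eta_2]<0.
\]
\end{remark}

\begin{remark}[Other noises]
The proof uses only that $X$ is a continuous centered stationary Gaussian process with $r(0)>0$ and $r(t)\to0$ as $t\to\infty$. The theorem therefore holds for every noise $X_t-X_0$ of this kind, with $\alpha^2$ and $\beta^2$ given by the last expressions in \eqref{eq:const}.
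\end{remark}

\section{Proofs}\label{sec:proofs}

Define the forward and backward averages of $X$, and the deviations from them, by
\[
M_t^\pm=\int_0^\infty X_{t\pm u}\,be^{-bu}\,du,\qquad D_t^\pm=X_t-M_t^\pm.
\]
Since $\E\int_\real e^{-b\abs s}\abs{X_s}\,ds<\infty$, these integrals a.s.\ converge for all $t$. Together with $X$, they form a centered stationary Gaussian process. Differentiating $M_t^+=be^{bt}\int_t^\infty e^{-bs}X_s\,ds$ and $M_t^-=be^{-bt}\int_{-\infty}^te^{bs}X_s\,ds$, we get
\begin{equation}\label{eq:ode}
\frac{d}{dt}M_t^\pm=\mp bD_t^\pm.
\end{equation}
We first express the estimation errors through these processes and then pass to the limit.

\subsection{Representation of the estimators}\label{ssec:repr}

Put $S_t=\sigma D_t^+-\frac ab$. By \eqref{eq:ode},
\[
S_t-S_0=\sigma B(t)+\int_0^tb\sigma D_s^+\,ds=\sigma B(t)+\int_0^t(a+bS_s)\,ds.
\]
Subtracting this from \eqref{eq:sde}, we see that $(Y-S)'=b(Y-S)$. Hence
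\begin{equation}\label{eq:dec}
Y_t=\zeta e^{bt}+S_t,\qquad\text{where}\quad\zeta=y_0+\tfrac ab-\sigma D_0^+.
\end{equation}

By Cramer's rule, \eqref{eq:est} is the solution of the normal equations
\[
T\hat a_T+I_T\hat b_T=Y_T-y_0,\qquad I_T\hat a_T+J_T\hat b_T=\tfrac12(Y_T^2-y_0^2).
\]
Subtract $Ta+I_Tb$ from the first equation and $I_Ta+J_Tb$ from the second. Using \eqref{eq:sde} and rescaling, we obtain, whenever $TJ_T\ne I_T^2$,
\begin{equation}\label{eq:system}
\begin{pmatrix}1&e^{-bT}I_T\\ T^{-1}e^{-bT}I_T&e^{-2bT}J_T\end{pmatrix}
\begin{pmatrix}T(\hat a_T-a)\\ e^{bT}(\hat b_T-b)\end{pmatrix}
=\begin{pmatrix}\sigma B(T)\\ e^{-bT}F_T\end{pmatrix},
\end{equation}
where $F_T=\frac12(Y_T^2-y_0^2)-\int_0^TY_t(a+bY_t)\,dt$.

We write $O_1(h(T))$ for a random variable $R_T$ such that $\E\abs{R_T}\le Ch(T)$ for $T\ge1$.

\begin{lemma}\label{l:entries}
The entries of \eqref{eq:system} satisfy
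\[
I_T=\frac{\zeta}{b}e^{bT}+O_1(T),\qquad
J_T=\frac{\zeta^2}{2b}e^{2bT}+O_1(e^{bT}),\qquad
F_T=\sigma\zeta e^{bT}D_T^-+O_1(T).
\]
\end{lemma}

\begin{proof}
By stationarity, the second moments of $\zeta$, $X_t$, $B(t)$, $S_t$ and $D_t^+$ are bounded uniformly in $t$. By the Cauchy--Schwarz inequality, the product of any two of them is bounded in $L^1$. The first two claims thus follow by integrating \eqref{eq:dec} and its square.

For the third, fix $T$ and let $f(t)=Y_t+\sigma(X_T-X_t)$. By \eqref{eq:sde}, this function is continuously differentiable, with $f'(t)=a+bY_t$, $f(0)=y_0+\sigma B(T)$ and $f(T)=Y_T$. The identity $\frac12f(T)^2-\frac12f(0)^2=\int_0^Tf(t)f'(t)\,dt$ therefore reads
\[
F_T=\sigma\int_0^T(X_T-X_t)(a+bY_t)\,dt+\sigma y_0B(T)+\tfrac12\sigma^2B(T)^2.
\]
By \eqref{eq:dec}, $a+bY_t=\zeta be^{bt}+b\sigma D_t^+$, so
\[
F_T=\sigma\zeta\int_0^T(X_T-X_t)\,be^{bt}\,dt+O_1(T).
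\]
Extending the integral to $(-\infty,T]$ changes the right-hand side by $O_1(1)$, and the extended integral equals $e^{bT}D_T^-$.
\end{proof}

\subsection{Asymptotic normality of the averages}\label{ssec:gauss}

\begin{lemma}\label{l:gauss}
We have $\E(D_t^\pm)^2=\beta^2$ and $\E(M_t^\pm)^2=\frac12\alpha^2-\beta^2$. As $T\to\infty$, the vector $(D_0^+,M_0^+,D_T^-,M_T^-)$ converges in law to a vector of four independent centered normal variables with these variances.
\end{lemma}

\begin{proof}
By \eqref{eq:ode}, $(M_1^\pm)^2-(M_0^\pm)^2=\mp2b\int_0^1M_t^\pm D_t^\pm\,dt$. Taking expectations and using stationarity, we get $\E M_t^\pm D_t^\pm=0$. Since $X_t=M_t^\pm+D_t^\pm$, it follows that
\[
\E(D_t^\pm)^2=\E X_tD_t^\pm=\int_0^\infty\bigl(r(0)-r(u)\bigr)\,be^{-bu}\,du=\beta^2,
\qquad \E(M_t^\pm)^2=r(0)-\beta^2.
\]
The covariance of $X_0$ or $M_0^+$ with $X_T$ or $M_T^-$ has the form $\iint r(T-u-v)\,\mu(du)\,\nu(dv)$, where each of $\mu,\nu$ is the unit mass at $0$ or the exponential law with rate $b$. It tends to zero by \eqref{eq:r} and dominated convergence. Thus the covariance matrix of our centered Gaussian vector converges to the required diagonal matrix.
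\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{ssec:proof}

Let $A_T$ be the matrix in \eqref{eq:system}. By Lemma~\ref{l:entries},
\[
A_T\to A=\begin{pmatrix}1&\zeta/b\\0&\zeta^2/(2b)\end{pmatrix}\quad\text{in probability}.
\]
The variable $\zeta$ is normal with variance $\sigma^2\beta^2>0$, so $A$ is a.s.\ invertible. Hence $\det A_T=T^{-1}e^{-2bT}(TJ_T-I_T^2)$ is nonzero with probability tending to one, and $A_T^{-1}\to A^{-1}$ in probability. By the same lemma, the right-hand side of \eqref{eq:system} equals $\sigma(B(T),\zeta D_T^-)^\top+o_\prob(1)$, which is bounded in probability. Therefore
\[
\begin{pmatrix}T(\hat a_T-a)\\ e^{bT}(\hat b_T-b)\end{pmatrix}
=\sigma A^{-1}\begin{pmatrix}B(T)\\ \zeta D_T^-\end{pmatrix}+o_\prob(1)
=\sigma\begin{pmatrix}B(T)-2D_T^-\\ 2bD_T^-/\zeta\end{pmatrix}+o_\prob(1).
\]
Here
\[
B(T)-2D_T^-=-D_0^+-D_T^-+(M_T^--M_0^+),\qquad\zeta=y_0+\tfrac ab-\sigma D_0^+,
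\]
and Lemma~\ref{l:gauss} gives $(-D_0^+,\,D_T^-,\,M_T^--M_0^+)\dto(N_1,N_2,N_3)$. As $y_0+\frac ab+\sigma N_1\ne0$ a.s., the continuous mapping theorem and Slutsky's lemma yield \eqref{eq:joint}.

The variance of $N_1-N_2+N_3$ is $\beta^2+\beta^2+(\alpha^2-2\beta^2)=\alpha^2$, which proves (i). Taking $\eta_1=2b\sigma N_2$ and $\eta_2=y_0+\frac ab+\sigma N_1$ proves (ii). \qed

\appendix

\section{Relation to the earlier proofs}\label{app}

The proof in \cite{MRD} has two parts. The first, modelled on \cite[Lemma~3.1]{ES}, expands the numerator of $\hat b_T-b$ term by term and then deduces a representation of $\hat a_T-a$ \cite[Lemmas~3.1 and~3.2]{MRD}. It imports from \cite{MR24} an almost sure growth bound for TFBM and the almost sure asymptotics of several integrals of $Y$. The first normal equation, and the chain rule for the differentiable part of $Y$, occur in both \cite{ES} and \cite{MRD}. Here the chain rule is applied once, and \eqref{eq:dec} then bounds all the remainders in $L^1$. This gives remainders that vanish in probability rather than almost surely, which is all the theorem requires.

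The second part \cite[Lemmas~3.3--3.8]{MRD} computes, one at a time, the six limiting variances and covariances of
\[
Z_T=\int_0^Te^{-bt}B(t)\,dt,\qquad U_T=e^{-bT}\int_0^Te^{bt}B(t)\,dt,\qquad V_T=B(T)-bU_T.
\]
Lemma~\ref{l:gauss} replaces all of these computations. Indeed, up to terms that tend to zero in $L^2$, we have $bZ_T=-D_0^+$, $bU_T=M_T^--M_0^+-D_0^+$ and $V_T=D_T^-$. The limit $(\xi_1,\xi_2,\xi_3)$ of $(Z_T,U_T,V_T)$ is therefore $\bigl(N_1/b,\,(N_1+N_3)/b,\,N_2\bigr)$, and this substitution turns \eqref{eq:joint} into the joint limit as it is written in \cite[Remark~2.2]{MRD}.

\begin{thebibliography}{99}

\bibitem{Anderson}
T.~W. Anderson.
On asymptotic distributions of estimates of parameters of stochastic difference equations.
\emph{Ann. Math. Statist.}, 30(3):676--687, 1959.

\bibitem{BFH}
B.~K. Beare, M.~Franchi, and P.~Howlett.
The general solution to an autoregressive law of motion.
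arXiv:2402.01966, 2024.

\bibitem{BEO}
R.~Belfadli, K.~Es-Sebaiy, and Y.~Ouknine.
Parameter estimation for fractional Ornstein--Uhlenbeck processes: non-ergodic case.
arXiv:1102.5491, 2011.

\bibitem{Blumensaat}
K.~S. Blumensaat.
Asymptotics of an explosive autoregression under dependence.
arXiv:2606.09531, 2026.

\bibitem{BD}
P.~J. Brockwell and R.~A. Davis.
\emph{Time Series: Theory and Methods}.
Springer, New York, second edition, 1991.

\bibitem{EEO}
M.~El~Machkouri, K.~Es-Sebaiy, and Y.~Ouknine.
Least squares estimator for non-ergodic Ornstein--Uhlenbeck processes driven by Gaussian processes.
\emph{J. Korean Statist. Soc.}, 45:329--341, 2016. arXiv:1507.00802.

\bibitem{ES}
K.~Es-Sebaiy and M.~Es.Sebaiy.
Estimating drift parameters in a non-ergodic Gaussian Vasicek-type model.
\emph{Stat. Methods Appl.}, 30:409--436, 2021. arXiv:1909.06155.

\bibitem{LE}
S.~C. Lim and C.~H. Eab.
Tempered fractional Brownian motion revisited via fractional Ornstein--Uhlenbeck processes.
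arXiv:1907.08974, 2019.

\bibitem{TFBM}
M.~M. Meerschaert and F.~Sabzikar.
Tempered fractional Brownian motion.
\emph{Statist. Probab. Lett.}, 83(10):2269--2275, 2013.

\bibitem{MR24}
Y.~Mishura and K.~Ralchenko.
Asymptotic growth of sample paths of tempered fractional Brownian motions, with statistical applications to Vasicek-type models.
\emph{Fractal Fract.}, 8(2):79, 2024.

\bibitem{MRD}
Y.~Mishura, K.~Ralchenko, and O.~Dehtiar.
Asymptotic properties of parameter estimators in Vasicek model driven by tempered fractional Brownian motion.
arXiv:2406.02800, 2024.

\bibitem{WY}
X.~Wang and J.~Yu.
Limit theory for an explosive autoregressive process.
\emph{Econom. Lett.}, 126:176--180, 2015.

\bibitem{White}
J.~S. White.
The limiting distribution of the serial correlation coefficient in the explosive case.
\emph{Ann. Math. Statist.}, 29(4):1188--1197, 1958.

\end{thebibliography}

\end{document}
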